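# Smoothness and Truncation Error in the Bayesian Bootstrap for Moment Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a vector $\theta$ that solves a moment equation under a Dirichlet process, prior or posterior. Florens and Rolin (1994) gave a rank condition for $\theta$ to have a density, and showed that truncated solutions converge almost surely. For regular solutions and $C^1$ moment functions with a logarithmic moment, we give a necessary and sufficient condition for a density. For smooth moment functions with all moments, and unique solutions of constant orientation, we prove more. The density has, locally, every order of Sobolev smoothness below an explicit index. Two usual truncations converge in total variation at explicit geometric rates on compact sets where this index is positive. For the nondegenerate mean of a bounded function, the index is exact for every posterior, and so is the rate of the Florens–Rolin truncation.

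Key words: Dirichlet process, moment equation, Bayesian bootstrap, smoothness of densities, stick-breaking, total variation.

AMS classification: primary 62F15; secondary 60G57, 62G05, 65C05.

## 1 Introduction

We consider the following model:

- A sample $x_1,\dots,x_n$ in $\mathbb R^p$ is drawn independently from an unknown probability $P$.

- The prior on $P$ is a Dirichlet process with mass $n_0>0$ and mean $P_0$. The case $n=0$ describes the prior itself.

- The parameter $\theta\in\mathbb R^\ell$ solves
$$\int\psi(x,\theta)\,P(dx)=0. \tag{1.1}$$
It is simulated by keeping $K$ atoms of the prior part of $P$.

Florens and Rolin (1994), hereafter FR, proved two general facts about this model. The law of $\theta$ is dominated by Lebesgue measure if $\ell$ specified atoms give a matrix of full rank (their Theorem A.6). The truncated solution converges almost surely (their Theorem A.7). Both facts are qualitative. We show that their quantitative forms are governed by one quantity: the mass of the points $x$ for which $\psi(x,t)$ lies in a common hyperplane.

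Our conclusions are these:

i) Let $\psi$ be $C^1$ in the parameter, with a logarithmic moment, and let the Jacobian at the solution be invertible. Then $\theta$ has a density if and only if it almost surely avoids an explicit closed set. In that case, if regular solutions are unique, the truncations converge in total variation.

ii) Let $\psi$ be smooth with all moments, and let regular solutions be unique, with a Jacobian of constant sign. Near a point $t$, the density has $r$ derivatives in $L^1$ for every $r$ below
$$s(t)=\min_{|u|=1}\Big[n_0P_0\{u'\psi(\cdot,t)\ne0\}+\#\{i:u'\psi(x_i,t)\neq0\}\Big].$$
No quantitative bound on the inverse Jacobian is needed.

iii) Under the same assumptions we bound the geometric rate of the truncation error in total variation on compact sets. If $P_0$ gives no mass to the sets $\{u'\psi(\cdot,t)=0\}$, the rate is at most $n_0/(n_0+1)$ for the truncation of FR. It is at most $n_0/(n_0+2)$ if the discarded mass is given to one more atom.

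For nondegenerate means of bounded functions we prove matching lower bounds, under the conditions of Proposition 5.1. We do not claim that the bounds are attained by every nonlinear equation, and we determine exponents, not constants. Nondifferentiable $\psi$, and functionals not defined by a moment equation, are not treated.

Section 2 gives the assumptions and the earlier results. Section 3 describes the representation that we use. Section 4 states the three theorems, and Section 5 applies them to the mean and to the regression coefficient. The proofs are in the appendix.

## 2 The semi parametric model

### 2.1 The basic model

Given the sample, $P$ is a Dirichlet process (Ferguson (1973)) with parameters
$$\nu=n_0+n,\qquad \Pi=\nu^{-1}\Big(n_0P_0+\sum_{i=1}^n\delta_{x_i}\Big).$$
The sample is fixed throughout and $P_0$ is arbitrary, so every Dirichlet process is covered.

The parameter space $\Theta$ is open in $\mathbb R^\ell$, and $\psi:\mathbb R^p\times\Theta\to\mathbb R^\ell$ is Borel. The symbol $\partial$ denotes differentiation in $t\in\Theta$. For a compact $C\subset\Theta$ put
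$$L_{C,M}(x)=1+\max_{|\beta|\le M}\ \sup_{t\in C}|\partial^\beta\psi(x,t)|.$$
We use two levels of regularity.

**(H1)** Each $\psi(x,\cdot)$ is $C^1$, and $\int\log L_{C,1}\,dP_0<\infty$ for every $C$.

**(H2)** Each $\psi(x,\cdot)$ is $C^\infty$, and every $L_{C,M}$ has moments of all orders under $P_0$.

The part of (H1) concerning $\partial\psi$ justifies differentiation under the integral sign, which FR also use. We assume that (1.1) has a solution almost surely. We denote by $\theta$ a measurable choice of solution and by $\mu$ its law.

For a unit vector $u$ put
$$h(t,u)=P_0\{x:u'\psi(x,t)=0\},\qquad d(t,u)=\#\{i:u'\psi(x_i,t)\ne0\},$$
and define
$$s(t)=\min_u\big[n_0(1-h(t,u))+d(t,u)\big],\qquad D=\{t:s(t)=0\}. \tag{2.1}$$
The bracket equals $\nu\Pi\{u'\psi(\cdot,t)\neq0\}$, which is lower semicontinuous in $(t,u)$ by Fatou's lemma. Hence the minimum is attained and $D$ is closed in $\Theta$.

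### 2.2 Earlier results

Most of what is known concerns means. The law of a scalar mean is given by the inversion formulas of Cifarelli and Regazzini (1990) and Regazzini, Guglielmi and Di Nunno (2002). Lijoi and Regazzini (2004) proved that a nondegenerate vector of means has a density. Dolera and Favaro (2026) give inversion formulas for the mean and variance jointly.

Two linear cases suggest the index (2.1). When $\Pi$ has finite support, the density of the mean is a multivariate spline (Karlin, Micchelli and Rinott (1986)). Scalar integrals of a gamma process are self-decomposable, and the smoothness of such laws was studied by Sato and Yamazato (1978).

On truncation, Muliere and Tardella (1998) control the distance between the random measures themselves. Ishwaran and James (2001) bound the error in the marginal density of a sample from a mixture. Neither bound controls the law of $\theta$ in total variation. The closest result is due to Guglielmi and Tweedie (2001). They obtain geometric total variation bounds for a Markov chain whose iterates are truncated scalar means.

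We know of no earlier result on the order of smoothness, or on total variation rates, for nonlinear moment equations.

Several of our tools are borrowed. Conditioning on all but $\ell$ weights is the idea of FR, and is an instance of the stratification method of Davydov, Lifshits and Smorodina (1998). The resulting density is of the Kac–Rice type used for M-estimates by Almudevar, Field and Robinson (2000). The sufficiency part of Theorem 4.1 is close to the general criterion of Bouleau and Denis (2009). Finite differences are used as in Debussche and Romito (2014). Counting preimages through Taylor polynomials is the method of Yomdin (1983).

## 3 Representations of Dirichlet processes

### 3.1 Independent exponential weights

We index the observations by $-n<k\le0$, and put $\xi_k=x_{n+k}$ and $\tau_k=0$ for these $k$. We also put $\tau_0=0$ when $n=0$. Take three independent sequences:

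- $(\xi_k)_{k\ge1}$, an i.i.d. sample of $P_0$;
- $\tau_1<\tau_2<\cdots$, a Poisson process of rate $n_0$ on $(0,\infty)$;
- $(E_k)_{k>-n}$, independent standard exponential variables.

Define
$$g_k=e^{-\tau_k}E_k,\qquad \Gamma=\sum_{k>-n}g_k\delta_{\xi_k},\qquad S=\Gamma(\mathbb R^p).$$
This is the series of Bondesson (1982). Its order is the stick-breaking order of Sethuraman (1994), a known consequence of size-biased sampling (see Perman, Pitman and Yor (1992)).

**Proposition 3.1** *The variables $v_k=g_k/\sum_{j\ge k}g_j$, $k\ge1$, are i.i.d. Beta$(1,n_0)$. With $\alpha_k=v_k\prod_{1\le j<k}(1-v_j)$,*
$$P:=\Gamma/S=(1-\gamma)\sum_{k\ge1}\alpha_k\delta_{\xi_k}+\gamma\sum_{i=1}^n\beta_i\delta_{x_i}.$$
*Here $\gamma$ is Beta$(n,n_0)$, or zero if $n=0$. The vector $\beta$ is uniform on the simplex and $S$ is Gamma$(\nu)$. The elements $S,\gamma,\beta,(v_k),(\xi_k)$ are independent.* ■

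This is the representation of the posterior used by FR. Its advantage in the present form is that the weights are independent given $(\tau_k)$.

### 3.2 Two truncations

For $K\ge1$ we compare the zeros of three functions:
$$\Psi=\sum_{k>-n} g_k\psi(\xi_k,\cdot),\qquad \Psi_K=\sum_{-n<k\le K}g_k\psi(\xi_k,\cdot),\qquad \bar\Psi_K=\Psi_K+\Big(\sum_{k>K}g_k\Big)\psi(\xi_{K+1},\cdot).$$
The equation $\Psi=0$ is (1.1), and $\Psi_K=0$ is the equation of FR's Theorem A.7. The third corresponds to setting $v_{K+1}=1$, as in Ishwaran and James (2001). We call it the *closed* truncation.

Almost surely $\tau_k/k\to1/n_0$ and $k^{-1}\log^+E_k\to0$. Under (H1), also $k^{-1}\log L_{C,1}(\xi_k)\to0$. Hence $\Psi$ is $C^1$, and both truncations converge to it in $C^1$ on compact sets.

Let $\theta_K$ and $\bar\theta_K$ be measurable choices of zeros of $\Psi_K$ and $\bar\Psi_K$. They are set equal to a cemetery point when there is no zero. Their laws are $\mu_K$ and $\bar\mu_K$.

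A zero is *regular* if the Jacobian is invertible there. The following conditions are understood to hold almost surely for $\Psi$ and for all $\Psi_K$, $\bar\Psi_K$.

**(U)** If there is a regular zero, there is no other zero.

**(O)** The Jacobian determinant has the same nonrandom sign at all regular zeros.

Both hold if $\Theta$ is convex and each $\psi(x,\cdot)$ is monotone, for example the gradient of a convex or concave criterion. Indeed, the zero set of a continuous monotone map is convex, while a regular zero is isolated. Also, an invertible matrix with positive semidefinite symmetric part has positive determinant.

## 4 Prior and posterior distribution of the parameter of interest

### 4.1 Existence of a density

**Theorem 4.1** *Assume (H1).*

*i) Almost surely every zero of $\Psi$ outside $D$ is regular. The restriction of $\mu$ to $\Theta\setminus D$ is dominated by Lebesgue measure.*

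*ii) If $\theta$ is almost surely regular, the restriction of $\mu$ to $D$ is singular. In that case $\mu$ is dominated if and only if $\mu(D)=0$.*

*iii) If (U) holds and $\mu(D)=0$, then $\mu_K$ and $\bar\mu_K$ converge to $\mu$ in total variation.* ■

Either rank condition of FR implies $\mu(D)=0$. Section 5.1 shows that the converse fails.

Both parts of the Lebesgue decomposition may be present. Take $n=0$, $P_0=N(0,I_2)$, $x=(y,z)$ and $\psi=(y-t_1,\ (t_1^+)^2z-t_2)$. Then $D=\{t_1\le0,\ t_2=0\}$ and $\mu(D)=1/2$.

### 4.2 Smoothness of the density

We write $W^{r,1}$ for the Sobolev space of possibly fractional order $r>0$ based on $L^1$.

**Theorem 4.2** *Assume (H2), (U) and (O). If $0<r<s(t_0)$, then in a neighbourhood of $t_0$ the law $\mu$ has a density of class $W^{r,1}$. In particular this density is $C^j$ near $t_0$ if $s(t_0)>j+\ell$.* ■

Each observation outside the worst hyperplane contributes one derivative. The prior contributes $n_0$ times its mass outside that hyperplane.

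Condition (O) cannot be dropped. Take $n=0$, $n_0>3$, $P_0=N(0,I_2)$ and $\psi=(y-t_1,\ z-t_1t_2)$. Then (H2) and (U) hold, and $s\equiv n_0$. The density of $\theta$ is $|t_1|\,\varphi(t_1,t_1t_2)$, where $\varphi$ is the density of the mean. By the theorem $\varphi$ is $C^1$, and $\varphi(0)>0$ because it is a mixture of centred normal densities. So the density of $\theta$ is not $C^1$.

### 4.3 The truncation error

Write $\|\cdot\|_C$ for the total variation of a signed measure on $C$. For $m=1,2$ put
$$\rho_m(t)=\max\Big\{\frac{n_0}{n_0+m},\ \max_{|u|=1}\frac{n_0\,h(t,u)}{n_0+d(t,u)}\Big\}. \tag{4.1}$$

**Theorem 4.3** *Assume (H2) and (U), and let $C\subset\Theta$ be compact. Then*
$$\limsup_{K\to\infty}\|\mu_K-\mu\|_C^{1/K}\le\sup_{t\in C}\rho_1(t).$$
*If (O) also holds, then*
$$\limsup_{K\to\infty}\|\bar\mu_K-\mu\|_C^{1/K}\le\sup_{t\in C}\rho_2(t).$$
■

By upper semicontinuity, both bounds are smaller than 1 when $C$ does not meet $D$. The first term of (4.1) comes from the $m$-th moment of the discarded mass. The second comes from the event that the retained prior atoms lie in a hyperplane, while the observations outside it have small weights.

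## 5 Examples

### 5.1 The mean

Let $\psi(x,t)=f(x)-t$ and $\Theta=\mathbb R^\ell$. For an affine hyperplane $H$ put $h(H)=P_0\{f\in H\}$ and $d(H)=\#\{i:f(x_i)\notin H\}$. Define
$$s_*=\inf_H\big[n_0(1-h(H))+d(H)\big],\qquad h_*=\sup\{h(H):d(H)=0\},$$
with $h_*=0$ if no hyperplane contains all the $f(x_i)$. The norms below are taken over the whole space.

**Proposition 5.1** *Suppose that $f$ is bounded and $s_*>0$.*

*i) The density of $\theta$ belongs to $W^{r,1}(\mathbb R^\ell)$ for all $r<s_*$. If $s_*<\nu$, and in particular if $n\ge1$, it does not belong to this space for any $r>s_*$.*

*ii)* $\displaystyle\lim_K\|\mu_K-\mu\|^{1/K}=\max\Big\{\frac{n_0}{n_0+1},\,h_*\Big\}.$

*iii) Suppose also that $f$ is not $P_0$-almost surely constant, and that $h(H)\le(n_0+1)/(n_0+2)$ whenever $d(H)=1$. Then*
$$\lim_K\|\bar\mu_K-\mu\|^{1/K}=\max\Big\{\frac{n_0}{n_0+2},\,h_*\Big\}.$$
■

Suppose that $h(H)=0$ for all $H$, and that $n\ge\ell$ points $f(x_i)$ are in general position. Then the exact index is $n_0+n-\ell$, and the exact rates are $n_0/(n_0+1)$ and $n_0/(n_0+2)$. For large $n_0$, closing the truncation therefore nearly doubles the exponent of convergence.

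As a second case take $n=0$, $P_0$ uniform on $[-1,1]$ and $f(x)=(x^+,(x^+)^2)$. The first two atoms give identical columns with probability $1/4$, so the rank condition of FR fails. Nevertheless $\theta$ has a density, of exact index $n_0/2$. The rate in ii) is $\max\{n_0/(n_0+1),1/2\}$, which changes regime at $n_0=1$.

### 5.2 The regression coefficient

Let $x=(y,z)\in\mathbb R\times\mathbb R^\ell$ and $\psi(x,t)=z(y-z't)$. Suppose that $P_0$ has a density and all moments, like the normal prior mean used by FR. Then (H2) holds, $\psi$ is monotone, and $h\equiv0$. On every compact set the two rates are at most $n_0/(n_0+1)$ and $n_0/(n_0+2)$.

Suppose moreover that any $\ell$ of the $z_i$ are linearly independent, and that no $\ell+1$ observations are fitted exactly by the same $t$. Then $u'z_i(y_i-z_i't)$ vanishes for at most $2\ell-1$ indices. The posterior density is therefore locally in $W^{r,1}$ for every $r<n_0+(n-2\ell+1)^+$.

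## APPENDIX: Proofs

The letter $c$ denotes a finite positive constant that may change from line to line and does not depend on $K$. We use Sard's theorem for $C^1$ maps between spaces of equal dimension. We also use the area formula (Federer (1969), 3.2.5): for a $C^1$ map $G:O\subset\mathbb R^\ell\to\mathbb R^\ell$ and Borel $\phi\ge0$,
$$\int_O\phi\,|\det\partial G|\,dt=\int\sum_{t:\,G(t)=g}\phi(t)\,dg.$$

### 1. The weights

**Proof of Proposition 3.1:**

For $k\ge0$ put $T_k=e^{\tau_k}\sum_{j>k}g_j$. By Campbell's formula its Laplace transform is
$$\exp\Big(-n_0\int_0^\infty\frac{\lambda e^{-w}}{1+\lambda e^{-w}}\,dw\Big)=(1+\lambda)^{-n_0},$$
so $T_k$ is Gamma$(n_0)$. For $k\geq 1$,
$$v_k=\frac{E_k}{E_k+T_k},\qquad T_{k-1}=e^{-(\tau_k-\tau_{k-1})}(E_k+T_k).$$
The pair $(\tau_k-\tau_{k-1},E_k)$ is independent of $(T_k,v_{k+1},v_{k+2},\dots)$. The ratio $v_k$ is Beta$(1,n_0)$ and is independent of the sum $E_k+T_k$. Backward induction shows that $T_0,v_1,\dots,v_j$ are independent for every $j$. Normalizing the independent gamma variables $T_0$ and $(E_k)_{k\le0}$ gives the rest. ■

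The next lemma attaches a scale to each weight.

**Lemma A.1.** *One can adjoin labels $i_k\in\mathbb Z$, with the pairs $(E_k,i_k)$ i.i.d. and independent of $(\tau,\xi)$, such that $b_k=\min(1,e^{i_k})$ has the following properties.*

*(a) $\Pr(b_k<y)\le cy$ for all $y>0$.*

*(b) Given $i_k$, the variable $E_k$ has a $C^\infty$ density on $\mathbb R$. It vanishes outside an interval of length $cb_k$, and its $j$-th derivative is bounded by $c_jb_k^{-1-j}$.*

**Proof:**

Take a smooth $\chi\ge0$, supported in $(-1,1)$, with $\sum_{i\in\mathbb Z}\chi(\cdot-i)=1$. Given $E_k=g$, choose the label $i$ with probability $\chi(g+\log g-i)$. The conditional density of $E_k$ is proportional to $e^{-g}\chi(g+\log g-i)$.

Put $b=\min(1,e^i)$. On the interval $|g+\log g-i|<1$, the number $\min(1,g)$ is comparable to $b$, uniformly in $i$. There the first derivative of $g+\log g$ is comparable to $1/b$, and the $j$-th is $O(b^{-j})$. So the interval has length comparable to $b$, as does $\int\chi(g+\log g-i)\,dg$. The function $e^{-g}$ varies by a bounded factor on the interval. This proves (b).

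If $b_k<y\le1$, then $E_k\le e^{i_k+1}<ey$. This proves (a). ■

We call $a_k=e^{-\tau_k}b_k\le1$ the *scale* of atom $k$. Given $\tau$, $\xi$ and the labels, the weights are independent. The density of $g_k$ then satisfies (b) with $a_k$ in place of $b_k$.

### 2. Domination

For a set $J$ of $\ell$ indices, let $A(t)$ be the matrix with columns $\psi(\xi_j,t)$, $j\in J$. Put $O_J=\{\det A\neq0\}$. Each of $\Psi,\Psi_K,\bar\Psi_K$, with $K\ge\max J$, has the form $A(t)g_J+R(t)$, where $R$ does not involve $g_J$. On $O_J$ put $G=-A^{-1}R$.

**Lemma A.2.** *Assume (H1). Condition on a $\sigma$-field that determines $J$, $A$ and $R$, and given which $g_J$ has a density $p$.*

*(a) Almost surely all zeros in $O_J$ are regular, and none lies in a prescribed Lebesgue null set.*

*(b) Under (U), the conditional law of the chosen zero has density $|Q|$ on $O_J$, where*
$$Q=p(G)\det\partial G.$$

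*(c) Under (U) and (O), this density is $\iota\,\mathrm{sign}(\det A)\,Q$ almost everywhere, for a nonrandom $\iota=\pm1$ common to all the equations.*

**Proof:**

A point $t\in O_J$ is a zero if and only if $G(t)=g_J$. The Jacobian of the equation at such a point is $-A(t)\partial G(t)$. The critical values of $G$ form a null set, and so does the image of a null set. This gives (a).

By the area formula, the expected number of zeros in a Borel set $B\subset O_J$ is $\int_B|Q|\,dt$. By (a) and (U) there is at most one such zero, and it is the chosen one. This gives (b).

Under (O), the set where $\det(-A\,\partial G)$ has the wrong sign almost surely contains no zero. Hence $Q=0$ almost everywhere on it, which gives (c). ■

**Proof of Theorem 4.1:**

Let $\mathcal F$ be the support of the law of $\psi(x,\cdot)$ under $\Pi$, in the separable Fréchet space $C^1(\Theta,\mathbb R^\ell)$. Put $W(t)=\mathrm{span}\{f(t):f\in\mathcal F\}$. Then $D=\{t:W(t)\neq\mathbb R^\ell\}$.

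Almost surely the functions $\psi(\xi_k,\cdot)$ form a dense subset of $\mathcal F$. On this event, $\Psi(t)\in W(t)$ for all $t$, and the countably many sets $O_J$ cover $\Theta\setminus D$.

i) Fix $J$, and condition on $\tau$, $\xi$ and the weights outside $J$. Then $p$ is a product of exponential densities. Apply Lemma A.2(a) and take the union over $J$.

ii) For $j<\ell$ let $D_j=\{t:\dim W(t)=j\}$. This set is Borel, since the dimension is lower semicontinuous. Almost every point of $D_j$ is a Lebesgue density point of $D_j$. It therefore suffices to show that a zero $t$ of $\Psi$ which is such a density point cannot be regular.

Choose $f_1,\dots,f_j\in\mathcal F$ whose values at $t$ form a basis of $W(t)$. The $C^1$ map $f_1\wedge\dots\wedge f_j\wedge\Psi$ vanishes on $D_j$. Its derivative therefore vanishes at the density point $t$. Since $\Psi(t)=0$, this reads
$$f_1(t)\wedge\dots\wedge f_j(t)\wedge\partial\Psi(t)y=0\qquad\text{for all }y\in\mathbb R^\ell.$$
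So the range of $\partial\Psi(t)$ lies in $W(t)$, and $t$ is not regular.

iii) Fix $J$ and condition as in i), taking $p=0$ on the boundary of the orthant. Let $q$ and $q_K$ be the densities on $O_J$ given by Lemma A.2(b) for $\Psi$ and for either truncation.

The corresponding maps $G$ converge in $C^1$ on compact subsets of $O_J$. Hence $q_K(t)\to q(t)$ wherever $q(t)>0$. By dominated convergence, $\int(q-q_K)^+dt\to0$.

Let $\mu^\xi$ and $\mu_K^\xi$ be the laws of $\theta$ and of the truncated zero given $\xi$. Averaging gives $(\mu^\xi-\mu_K^\xi)^+(O_J)\to0$ almost surely, for each $J$. The sets $O_J$ depend only on $\xi$, and their union has $\mu^\xi$-measure 1. So the total mass of $(\mu^\xi-\mu^\xi_K)^+$ tends to 0. Both measures are probabilities, and integrating over $\xi$ ends the proof. ■

### 3. Derivatives of the conditional density

The determinant of $\partial G$ may be arbitrarily small, so the derivatives of $Q$ cannot be compared with $Q$ itself. The next two lemmas bound them directly. In both, $V$ is an open cube of side at most 1, and $0<\sigma\le1\le\Lambda$.

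**Lemma A.3.** *Let $F:V\to\mathbb R^\ell$ be smooth, with derivatives of orders $1,\dots,M+1$ bounded by $\Lambda$, where $M\geq1$. Let $B$ be a box whose sides are all at least $\sigma$. Then*
$$\int_V\mathbb 1(F\in B)\,|\det\partial F|\,dt\le c\,(\Lambda/\sigma)^{\ell^2/M}\,|B|,$$
*where $c$ depends only on $\ell$ and $M$.*

**Proof:**

Put $\delta=(\sigma/\Lambda)^{\ell/M}$. Cut $V$ into at most $(2/\delta)^\ell$ cubes of side at most $\delta$. On each cube let $\tilde F$ be the Taylor polynomial of $F$ of degree $M$ at the centre. Then
$$|F-\tilde F|+\|\partial F-\partial\tilde F\|\le c\Lambda\delta^M\le c\sigma,$$
and therefore
$$|\det\partial F-\det\partial\tilde F|\le c\Lambda^\ell\delta^M=c\sigma^\ell\le c|B|.$$
Moreover $F\in B$ implies $\tilde F\in\tilde B$, where $\tilde B$ is a box with $|\tilde B|\le c|B|$.

By Bézout's theorem, a value of $\tilde F$ has at most $M^\ell$ preimages with invertible Jacobian. By the area formula, the integral of $\mathbb 1(\tilde F\in\tilde B)|\det\partial\tilde F|$ over the cube is at most $M^\ell|\tilde B|$. Summing over the cubes gives the result. ■

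**Lemma A.4.** *Let $p$ be a product of $\ell$ densities satisfying Lemma A.1(b) with scales $a_1,\dots,a_\ell\in[\sigma,1]$. Let $m\geq1$ and $0<\varepsilon<1$. There is an integer $M=M(\ell,m,\varepsilon)$ with the following property.*

*Suppose that $G(t,\lambda)$ is smooth on $V\times[0,1]$, with derivatives of orders $1,\dots,M$ bounded by $\Lambda$. Put $Q=p(G)\det\partial_tG$. Then every derivative $Q^{(m)}$ of order $m$ in $(t,\lambda)$ satisfies*
$$\sup_\lambda\int_V|Q^{(m)}|\,dt\le c\,\Lambda^{m+1}\sigma^{-m-\varepsilon}.$$
*The constant depends only on $\ell,m,\varepsilon$ and the constants of Lemma A.1.*

**Proof:**

Take $M\ge\max(m,\ell^2/\varepsilon)+1$. Let $B$ be a box containing the support of $p$, with sides $ca_j\geq a_j$.

First consider a minor $\Delta_I$ of $\partial_tG$ formed from the rows $j\in I$ and any $|I|$ columns. Complete $(G_j)_{j\in I}$ to a map into $\mathbb R^\ell$ by adding the coordinates $t_i$ of the unused columns. Its Jacobian determinant is $\pm\Delta_I$. Apply Lemma A.3, with $M-1$ in place of $M$ and with unit intervals for the added coordinates. This gives
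$$\int_V\mathbb 1(G\in B)\,|\Delta_I|\,dt\le c\,(\Lambda/\sigma)^\varepsilon\prod_{j\in I}a_j. \tag{A.1}$$
The empty minor is 1, for which (A.1) is immediate.

Now differentiate $Q$ $m$ times. Each resulting term is a product of three factors:

- $(\partial^\beta p)(G)$, for some multi-index $\beta$;
- a product of $|\beta|$ derivatives of components of $G$;
- the determinant of $\partial_tG$ after further differentiation of the rows outside some set $I$.

Here $|\beta|+(\ell-|I|)\le m$. The first factor is at most $c\,\sigma^{-|\beta|}\mathbb 1(G\in B)\prod_ja_j^{-1}$, and the second is at most $\Lambda^{|\beta|}$. By Laplace expansion, the third is at most $c\Lambda^{\ell-|I|}$ times a sum of terms $|\Delta_I|$.

By (A.1), the integral of the term is at most
$$c\,\Lambda^m(\Lambda/\sigma)^\varepsilon\sigma^{-|\beta|}\prod_{j\notin I}a_j^{-1}\le c\,\Lambda^{m+1}\sigma^{-m-\varepsilon}.$$
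■

### 4. Choice of the atoms

We need $\ell$ atoms whose matrix $A$ is well conditioned and whose scales are as large as possible.

**Lemma A.5.** *Assume (H2). Fix $t_0\in\Theta$, $\varepsilon>0$, $M\ge1$ and a compact neighbourhood $C_0$ of $t_0$. There are finitely many unit vectors $u_i$, Borel sets $N_i\subset\mathbb R^p$, and an open cube $V$ of side at most 1 with $t_0\in V\subset C_0$, such that:*

*(a) $P_0(N_i)\ge1-h(t_0,u_i)-\varepsilon$, and $N_i$ contains $d(t_0,u_i)$ observations.*

*(b) Suppose that an atom $\xi_{k_i}\in N_i$ is given for every $i$. Then the $k_i$ include a set $J$ of $\ell$ indices for which $A$ is invertible on $V$. The derivatives of $A^{-1}$ of orders $0,\dots,M$ are bounded on $V$ by a nonrandom constant.*

**Proof:**

Put $L=L_{C_0,M}$. For each unit vector $u$, choose $\eta_u\in(0,1)$ so small that
$$N_u=\{x:|u'\psi(x,t_0)|>2\eta_u,\ L(x)\le1/\eta_u\}$$
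satisfies (a). If $|w-u|<\eta_u^2$, then $|w'\psi(x,t_0)|>\eta_u$ on $N_u$. Finitely many of these balls cover the sphere. Let $u_1,\dots,u_I$ be their centres, and put $N_i=N_{u_i}$ and $\eta=\min_i\eta_{u_i}$.

Given the atoms in (b), the matrix $\sum_i\psi(\xi_{k_i},t_0)\psi(\xi_{k_i},t_0)'$ has all its eigenvalues at least $\eta^2$. By the Cauchy–Binet formula, some $\ell$ of the atoms give $|\det A(t_0)|\ge\eta^\ell I^{-\ell/2}$. Their indices are necessarily distinct.

These atoms satisfy $L\le1/\eta$. So half of this lower bound persists on a cube $V$ that does not depend on them. Cramer's rule then bounds the derivatives of $A^{-1}$. ■

For a Borel set $N$ and $K\le\infty$, put
$$\sigma_N(K)=\max\{a_k:k\le K,\ \xi_k\in N\},$$
with value 0 if there is no such atom.

**Lemma A.6.** *Suppose that $N$ contains $d$ observations.*

*(a) For $0<y\le1$, $\ \Pr(\sigma_N(\infty)<y)\le c\,y^{\,d+n_0P_0(N)}$.*

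*(b) For $m\ge1$ and $\varepsilon>0$,*
$$\mathrm E\min\Big\{1,\frac{e^{-\tau_K}}{\sigma_N(K)}\Big\}^m\le cK\max\Big\{\frac{n_0}{n_0+m},\ \frac{n_0(1-P_0(N)+\varepsilon)}{n_0+d}\Big\}^K.$$

**Proof:**

(a) Each observation has scale below $y$ with probability at most $cy$. Independently, the number of prior atoms in $N$ with scale at least $y$ is Poisson. Its mean is
$$n_0P_0(N)\int_0^\infty\Pr(b_1\ge ye^w)\,dw\ \ge\ n_0P_0(N)\big(\log(1/y)-c\big),$$
by Lemma A.1(a). The bound follows.

(b) The expectation equals
$$\int_0^\infty me^{-mw}\Pr\big(\sigma_N(K)<e^{w-\tau_K}\big)\,dw. \tag{A.2}$$
The event in (A.2) requires $b_k<e^{w-(\tau_K-\tau_k)}$ for every $k\le K$ with $\xi_k\in N$. Given $\tau$, these requirements are independent.

The differences $y_j=\tau_K-\tau_{K-j}$, $1\le j\le K$, are distributed as the first $K$ points of a Poisson process of rate $n_0$. Extend them to such a process. Choose $w_0>0$ with $\Pr(b_1<e^{-w_0})\le\varepsilon$, and let $Z(w)$ count the points in $(0,w+w_0]$.

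Suppose that $Z(w)=j<K$. Then $K-1-j$ prior atoms have $\tau_K-\tau_k>w+w_0$. Each meets its requirement with probability at most $\bar h=1-P_0(N)+\varepsilon$.

Each of the $d$ observations meets its requirement with probability at most $ce^{-(y_K-w-w_0)}$. Given $Z(w)=j$, the variable $y_K-w-w_0$ is a sum of $K-j$ independent exponential variables of rate $n_0$. The conditional probability of the event is therefore at most
$$c\,\bar h^{\,K-1-j}\Big(\frac{n_0}{n_0+d}\Big)^{K-j}.$$
For $j\ge K$ we bound it by 1. Finally,
$$\int_0^\infty me^{-mw}\Pr(Z(w)=j)\,dw\le e^{mw_0}\Big(\frac{n_0}{n_0+m}\Big)^j.$$
Insert these bounds in (A.2) and sum over $j$. The factor $1/\bar h\le1/\varepsilon$ is absorbed in $c$. ■

### 5. Smoothness and rates

Both proofs use the same construction. Fix $t_0$, $m$ and $\varepsilon$. Take $M$ from Lemma A.4, then the sets $N_i$ and the cube $V$ from Lemma A.5. Write $L=L_{C_0,M}$ and
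$$\sigma=\min_i\sigma_{N_i}(K).$$
On $\{\sigma>0\}$, take in each $N_i$ the first atom of largest scale among the indices $k\le K$. Extract $J$ from these atoms by Lemma A.5(b), using a fixed rule.

The set $J$ depends only on the times, locations and labels with index at most $K$, and $a_j\ge\sigma$ for $j\in J$. Condition on all times, locations and labels, and on the weights outside $J$. Then $g_J$ has a density $p$ as in Lemma A.4.

The variable $\int L\,d\Gamma$ has all moments. Indeed, the $j$-th cumulant of its prior part is $n_0(j-1)!\int L^j\,dP_0$.

**Proof of Theorem 4.2:**

Take $K=\infty$ and an integer $m>r$. Choose $\varepsilon$ with $r(1+\varepsilon)<s(t_0)-n_0\varepsilon$. Lemmas A.5(a) and A.6(a) give
$$\Pr(\sigma<y)\le c\,y^{\,s(t_0)-n_0\varepsilon}. \tag{A.3}$$
In particular $\sigma>0$ almost surely.

By Lemma A.2(c), the conditional density of $\theta$ on $V$ is $q=\pm Q$. The sign is constant on $V$, because $\det A$ does not vanish there. The derivatives of $G$ up to order $M$ are bounded by $\Lambda=c(1+\int L\,d\Gamma)$.

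Let $V'$ be a neighbourhood of $t_0$ with closure in $V$. Let $\Delta_y^m$ be the $m$-th difference operator with a small step $y\in\mathbb R^\ell$. Since $\int_Vq\le1$, Lemma A.4 gives
$$\|\Delta_y^mq\|_{L^1(V')}\le c\min\{1,\ |y|^m\Lambda^{m+1}\sigma^{-m-\varepsilon}\}\le c\,|y|^r\Lambda^{2r}\sigma^{-r(1+\varepsilon)}.$$
By (A.3) and Hölder's inequality, $\Lambda^{2r}\sigma^{-r(1+\varepsilon)}$ is integrable.

The density of $\mu$ on $V$ is $\mathrm Eq$. It therefore satisfies $\|\Delta^m_y\,\mathrm Eq\|_{L^1(V')}\le c|y|^r$. This characterizes local membership of the Besov space $B^r_{1,\infty}$, which is contained in $W^{r',1}$ for all $r'<r$ (Triebel (1983)). As $r<s(t_0)$ is arbitrary, the first assertion follows. The second is the Sobolev embedding. ■

**Proof of Theorem 4.3:**

Take $m=1$ for $\mu_K$ and $m=2$ for $\bar\mu_K$. Put
$$\lambda_K=e^{-\tau_K},\qquad Y=\lambda_K/\sigma,\qquad \Gamma'=e^{\tau_K}\sum_{k>K}g_k\delta_{\xi_k}.$$
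The pair $(\Gamma',\xi_{K+1})$ is independent of all variables with index at most $K$. The measure $\Gamma'$ has mean $n_0P_0$. Its mass $T_K$ has mean $n_0$ and is independent of $\xi_{K+1}$.

On $\{Y<1\}$, let $G_K$ be the map $G$ of Lemma A.2 for $\Psi_K$. The maps for $\Psi$ and $\bar\Psi_K$ are $G_K+\lambda_KX$ and $G_K+\lambda_K\bar X$, where
$$X=-A^{-1}\int\psi(x,\cdot)\,\Gamma'(dx),\qquad\bar X=-A^{-1}\,T_K\,\psi(\xi_{K+1},\cdot).$$
Lemma A.4 applies to the families $G_K+\lambda X$ and $G_K+\lambda\bar X$, with
$$\Lambda=c\Big(1+\int L\,d\Gamma+\int L\,d\Gamma'+T_KL(\xi_{K+1})\Big).$$
The moments of $\Lambda$ are bounded in $K$. Write $Q_\lambda$ and $\bar Q_\lambda$ for the corresponding functions $Q$, so that $Q_0=\bar Q_0$.

*The case $m=1$.* The conditional densities of $\theta$ and $\theta_K$ on $V$ are $|Q_{\lambda_K}|$ and $|Q_0|$. Their distance in $L^1(V)$ is at most $c\Lambda^2\lambda_K\sigma^{-1-\varepsilon}$.

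*The case $m=2$.* By Lemma A.2(c), the conditional densities of $\theta$ and $\bar\theta_K$ are $Q_{\lambda_K}$ and $\bar Q_{\lambda_K}$, multiplied by the same sign. Expand both to first order in $\lambda$. The remainders have $L^1(V)$ norm at most $c\Lambda^3\lambda_K^2\sigma^{-2-\varepsilon}$.

At a point $t$, the first order terms are the same linear function of $(X,\partial X)(t)$ and of $(\bar X,\partial\bar X)(t)$. Its coefficients, the sign, and the event $\{Y<1\}$ depend only on variables with index at most $K$.

Given those variables, $X$ and $\bar X$ both have mean $-n_0A^{-1}\int\psi\,dP_0$. Their derivatives also have equal means. So the first order terms cancel when the tail is integrated out.

*Conclusion.* On $\{Y<1\}$ we have $\sigma^{-\varepsilon}\le e^{\varepsilon\tau_K}$. On $\{Y\ge1\}$ we bound the conditional total variation by 2. In both cases $m=1,2$, the error $e_K$ in total variation on $V$ thus satisfies
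$$e_K\le c\,\mathrm E\big[\Lambda^{m+1}e^{\varepsilon\tau_K}\min(1,Y)^m\big].$$
Lemmas A.5(a) and A.6(b), summed over the sets $N_i$, give
$$\mathrm E\min(1,Y)^m\le cK\big(\rho_m(t_0)+2\varepsilon\big)^K.$$
Let $a>1$ and $a'$ be conjugate exponents, with $2\varepsilon a'<n_0$. Hölder's inequality with exponents $2a',2a',a$ yields
$$\limsup_Ke_K^{1/K}\le\Big(\frac{n_0}{n_0-2\varepsilon a'}\Big)^{1/(2a')}\big(\rho_m(t_0)+2\varepsilon\big)^{1/a}.$$
Given $\eta>0$, choose $a$ close to 1 and then $\varepsilon$ small, so that the right side is at most $\rho_m(t_0)+\eta$. Cover $C$ by finitely many of the resulting cubes, and let $\eta\to0$. ■

### 6. Lower bounds for the mean

**Proof of Proposition 5.1:**

Conditions (H2), (U) and (O) hold, and all the laws are carried by one compact set. The sets $\{u'\psi(\cdot,t)=0\}$ are the sets $\{f\in H\}$. Theorems 4.2 and 4.3 therefore give the smoothness and the upper bounds. For iii), note that the assumption on $h(H)$ makes every term of (4.1) with $d\ge1$ at most $n_0/(n_0+2)$. It remains to prove the lower bounds.

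*Smoothness.* Suppose that the density belongs to $W^{r,1}(\mathbb R^\ell)$ with $0<r<\nu$. Its Fourier transform is then $O(|\omega|^{-r})$. Let $H=\{y:u'y=a\}$ with $|u|=1$. Since $S$ is Gamma$(\nu)$ and independent of $\theta$,
$$\big|\mathrm Ee^{i\omega S(u'\theta-a)}\big|\le c\,\omega^{-r}\,\mathrm ES^{-r}\le c\,\omega^{-r}\qquad(\omega\ge1).$$
On the other hand, $S(u'\theta-a)=\int(u'f-a)\,d\Gamma$, and $\Gamma$ is a gamma process with parameter $\nu\Pi$. As $f$ is bounded, the same modulus equals
$$\exp\Big(-\frac\nu2\int\log\big(1+\omega^2(u'f-a)^2\big)\,d\Pi\Big)\ \ge\ c\,\omega^{-\nu\Pi\{f\notin H\}}.$$
Hence $r\le s_*$. If $s_*<\nu$, this excludes every $r>s_*$, since the spaces decrease with $r$.

*The term $h_*$.* If $d(H)=0$, then $\mu_K(H)\ge h(H)^K$ and $\bar\mu_K(H)\ge h(H)^{K+1}$. But $\mu(H)=0$. So both lower limits are at least $h_*$.

*The remaining terms.* Translate $f$ so that $\int f\,dP_0=0$. Fix a unit vector $u$, and put
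$$\kappa=\int(u'f)^2dP_0,\qquad w_k=g_k/S,\qquad Z=\sum_{k\le0}w_k\,u'f(\xi_k),$$
$$\zeta=\sum_{k>K}w_k=(1-\gamma)\prod_{k=1}^K(1-v_k).$$
The function $(u't)^2$ is bounded on the common support. So a difference of second moments gives a lower bound for the total variation.

Conditioning on the weights, and using $(1-\zeta)^{-2}-1\ge2\zeta$, we get
$$\begin{aligned}\mathrm E(u'\theta_K)^2-\mathrm E(u'\theta)^2&=\mathrm E\Big[\big((1-\zeta)^{-2}-1\big)\Big(Z^2+\kappa\sum_{k=1}^Kw_k^2\Big)\Big]-\kappa\,\mathrm E\sum_{k>K}w_k^2\\&\ge2\,\mathrm E\big[\zeta(Z^2+\kappa w_1^2)\big]-\kappa\,\mathrm E\zeta^2.\end{aligned}$$
Since $s_*>0$, the variable $Z^2+\kappa w_1^2$ is not almost surely zero. It is independent of $v_2,\dots,v_K$. So the first term is a positive multiple of $(n_0/(n_0+1))^K$. The second is at most $\kappa\,(n_0/(n_0+2))^K$. This proves ii).

For iii), choose $u$ with $\kappa>0$. Since $\mathrm E\sum_k\alpha_k^2=1/(n_0+1)$,
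$$\mathrm E(u'\bar\theta_K)^2-\mathrm E(u'\theta)^2=\kappa\,\mathrm E\Big[\zeta^2-\sum_{k>K}w_k^2\Big]=\frac{\kappa\,n_0}{n_0+1}\,\mathrm E\big[(1-\gamma)^2\big]\Big(\frac{n_0}{n_0+2}\Big)^K.$$
This proves iii). ■
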